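\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\K}{\mathcal K}
\newcommand{\J}{\mathcal J}

\title{A Short Proof of the Shape Theorem\\ for the Double-Model Discrepancy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Espa\~nol, Juvonen, Siltanen, Trombini and Wu determined the global shape of the squared distance between two Tikhonov reconstructions of the same data. In their setting the forward matrix, its perturbation and the penalty share a unitary eigenbasis. The penalty is positive on the modes excited by the data, and the two models differ on at least one such mode. The squared distance then has a strict maximum at $\lambda=0$, decreases beyond an explicit threshold, and decays like $\lambda^{-2}$. A shorter proof of this theorem is given, with the same threshold and constant. On each mode, the difference of the two complex filters has a linear numerator whose zero lies on a known circle. The triangle inequality gives the maximum, the reverse triangle inequality gives the threshold, and the decay is read off. The phase-aware refinement is also reproved, with its sharp constant $16$ obtained by completing a square.
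\end{abstract}

\section{Introduction}
\label{sec:intro}

Tikhonov regularization recovers $x$ from noisy data $b=Ax+\eta$ by minimizing
\[
\|Ax-b\|_2^2+\lambda\|Lx\|_2^2,
\]
and its success depends on the weight $\lambda>0$. One way to choose the weight is to solve the problem under several slightly different models and compare the answers. Niinim\"aki et al.~\cite{niinimaki} compare different resolutions, Juvonen et al.~\cite{juvonen} compare shifted grids, and Wu and Siltanen~\cite{wu} compare rotated grids in tomography.

Espa\~nol et al.~\cite{ssdm} combined this idea with the operator approximation of Chung, Kilmer and O'Leary~\cite{chung}. Their \emph{Structured-Surrogate Double-Model} (SSDM) rule picks $\lambda$ so that the distance $D(\lambda)$ between two surrogate reconstructions meets a given target. The function $D$ need not be monotone, and their main theorem \cite[Theorem~3.6]{ssdm} describes its shape.

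Their proof, the only earlier one we know, splits each mode into a magnitude term and a phase term. The magnitude term is followed through three intervals of monotonicity, and is compared with its value at zero by two polynomial inequalities. A second lemma controls the phase term. The pieces are reassembled over four types of modes, and the decay comes from expanding each filter.

The splitting can be avoided. Kept as a complex number, the difference of the two filters on one mode is a constant multiple of
\[
\frac{\beta-\zeta}{(a^2+\beta)(s^2+\beta)},\qquad |\zeta|=as,
\]
where $a$ and $s$ are the moduli of the two eigenvalues and $\beta$ is the rescaled weight. The relative phase only moves $\zeta$ along a circle, and the theorem needs only the radius of that circle.

The identity behind this formula is elementary, and we claim no novelty for it. It is a scalar, regularized version of Wedin's decomposition of a difference of pseudoinverses~\cite{wedin}; see \cite{gww} for perturbation identities for Tikhonov inverses. At $\beta=0$ it gives the classical distance formula for inversion in the unit circle. For positive real eigenvalues it is the first formula in \cite[(15)]{ssdm}. What we add is the observation that the complex form proves the whole theorem.

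For simultaneously unitarily diagonalizable operators with positive penalty on the active modes, this note gives:
\begin{itemize}[leftmargin=*]
\item a short, self-contained proof of the main theorem of \cite{ssdm} (Theorem~\ref{thm:main});
\item a proof of its phase-aware refinement \cite[Theorem~3.8]{ssdm}, in which the phase-dominance criterion takes one line (Theorem~\ref{thm:phase}).
\end{itemize}
Both theorems are due to the authors of \cite{ssdm}, and no result of that paper is used in our proofs.

Section~\ref{sec:framework} fixes the setting, Section~\ref{sec:structure} proves the main theorem and treats the refinement, and Section~\ref{sec:conclusion} concludes. The routine parts of the refinement are in Appendix~\ref{app:support}.

\section{The SSDM setting}
\label{sec:framework}

\paragraph{Tikhonov reconstructions.}
Fix data $b\in\mathbb R^n$ and an $n\times n$ penalty matrix $L$. For an $n\times n$ matrix $B$ and $\lambda>0$, the Tikhonov solution of least norm is
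\[
x_\lambda(B)=(B^*B+\lambda L^*L)^\dagger B^*b,
\]
with $\dagger$ the Moore--Penrose inverse. In particular, a scalar $y\ne0$ has $y^\dagger=1/y$, and $0^\dagger=0$.

\paragraph{The two models and their discrepancy.}
The models are a surrogate $\widetilde A$ of the forward operator and its perturbation $\widetilde AS$. We study
\[
D(\lambda):=\|x_\lambda(\widetilde A)-x_\lambda(\widetilde AS)\|_2,
\qquad \Phi:=D^2 .
\]
The SSDM rule uses $D/\|b\|_2$, which differs from $D$ by a constant factor.

\section{The shape of the discrepancy from one factorization}
\label{sec:structure}

\subsection{Assumptions and reduction to modes}

\begin{assumption}[Common basis and positive active penalty]
\label{ass}
There is a unitary matrix $Q$ with
\[
\widetilde A=Q\diag(\nu)Q^*,\qquad S=Q\diag(\gamma)Q^*,\qquad L=Q\diag(\nu^L)Q^* .
\]
With $\widehat b:=Q^*b$, the numbers $\mu_k:=|\nu_k^L|^2$ are positive on the set $\K:=\{k:\widehat b_k\ne0\}$ of \emph{active modes}.
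\end{assumption}

The statements in \cite{ssdm} also assume $|\gamma_k|\le1$. As its authors note \cite[Section~A.3]{ssdm}, this can be dropped, and we do not use it.

Write $z_k:=\nu_k$ and $w_k:=\nu_k\gamma_k$ for the eigenvalues of the two models, and put
\[
a_k:=|z_k|,\qquad s_k:=|w_k|,\qquad p_k:=a_ks_k,\qquad \theta_k:=\arg\gamma_k,
\]
with $\theta_k$ arbitrary if $\gamma_k=0$. We need two sets of modes,
\[
\K_*:=\{k\in\K:z_k\ne w_k\},\qquad
\J:=\{k\in\K:p_k>0,\ a_k\ne s_k\}\subseteq\K_* .
\]
When all $|\gamma_k|\le1$, the set $\J$ is $\{k\in\K:a_k>s_k>0\}$, as in \cite{ssdm}. The reduction to modes is the standard one, also used in \cite[Proposition~3.3]{ssdm}.

\begin{proposition}[Sum over modes]
\label{prop:modes}
Under Assumption~\ref{ass}, for $\lambda>0$,
\begin{equation}
\Phi(\lambda)=\sum_{k\in\K_*}g_k(\lambda\mu_k)^2\,|\widehat b_k|^2,
\qquad
g_k(\beta):=\left|\frac{z_k}{a_k^2+\beta}-\frac{w_k}{s_k^2+\beta}\right| .
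\label{eq:modes}
\end{equation}
\end{proposition}

\begin{proof}
The $k$th entry of $Q^*x_\lambda(\widetilde A)$ is $\overline{z_k}\,\widehat b_k/(a_k^2+\lambda\mu_k)$ if $k\in\K$, and zero otherwise. The same holds for $\widetilde AS$ with $w_k,s_k$ in place of $z_k,a_k$. Subtract, and use that $Q$ is unitary.
\end{proof}

\subsection{One mode: a zero on a circle}

When a single mode is considered we drop its index and abbreviate
\[
u:=a^2+\beta,\qquad v:=s^2+\beta,\qquad x:=\beta-p .
\]

\begin{lemma}[Factorization]
\label{lem:factor}
If $z\ne w$, there is a number $\zeta\in\mathbb C$ with $|\zeta|=p$ such that
\begin{equation}
g(\beta)=|z-w|\,\frac{|\beta-\zeta|}{uv}\qquad\text{for all }\beta>0 .
\label{eq:factor}
\end{equation}
\end{lemma}

\begin{proof}
We have $zv-wu=\beta(z-w)-zw(\bar z-\bar w)$. Take $\zeta:=zw(\bar z-\bar w)/(z-w)$.
\end{proof}

\subsection{The main theorem}

\begin{theorem}[Shape of the discrepancy; {\cite[Theorem~3.6]{ssdm}}]
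\label{thm:main}
Let Assumption~\ref{ass} hold. If $\K_*=\emptyset$, then $\Phi\equiv0$. Suppose instead that $\K_*\ne\emptyset$, that is, $\nu_k(1-\gamma_k)\ne0$ for some active $k$. Put
\[
\beta_{k,+}:=p_k+(a_k+s_k)\sqrt{p_k},\qquad
\lambda^\ddagger:=\max_{k\in\J}\frac{\beta_{k,+}}{\mu_k},
\]
where an empty maximum is $0$. Then $\Phi$ is smooth on $(0,\infty)$ and has the following properties.
\begin{enumerate}[label=(\roman*)]
\item \emph{Maximum at zero.} $\Phi$ extends continuously to $0$, with
\[
\Phi(0)=\sum_{k\in\K}\bigl[(a_k^\dagger)^2+(s_k^\dagger)^2-2a_k^\dagger s_k^\dagger\cos\theta_k\bigr]|\widehat b_k|^2,
\]
and $\Phi(\lambda)<\Phi(0)$ for all $\lambda>0$.
\item \emph{Monotone tail.} On $(\lambda^\ddagger,\infty)$ we have $\Phi'<0$, and $D$ is positive and smooth with $D'=\Phi'/(2D)<0$.
\item \emph{Decay.} As $\lambda\to\infty$,
\[
\Phi(\lambda)=C\lambda^{-2}+O(\lambda^{-3}),\qquad
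D(\lambda)=\sqrt C\,\lambda^{-1}+O(\lambda^{-2}),
\]
where $C:=\sum_{k\in\K}|\nu_k(1-\gamma_k)|^2\mu_k^{-2}|\widehat b_k|^2>0$.
\end{enumerate}
\end{theorem}

Parts (i) and (ii) come from the two sides of $\beta-p\le|\beta-\zeta|\le\beta+p$.

\begin{proof}
The case $\K_*=\emptyset$ is clear from \eqref{eq:modes}. Each $g_k^2$ is rational with no pole in $(0,\infty)$, so $\Phi$ is smooth there. As $\beta\downarrow0$, the two fractions defining $g_k$ converge to numbers of moduli $a_k^\dagger$ and $s_k^\dagger$, and the law of cosines gives the stated $\Phi(0)$.

The sum \eqref{eq:modes} is finite and has positive weights. For (i) and (ii) it therefore suffices to show, for each $k\in\K_*$, that $g(\beta)<g(0)$ for $\beta>0$, and that $g>0>g'$ for $\beta>\mu\lambda^\ddagger$. If $k\notin\J$, then $a>0$ and $s\in\{0,a\}$. In that case $g=|z-w|/(a^2+\beta)$ by definition, and both claims are evident. So let $k\in\J$.

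\emph{Maximum.} Since $a^2+s^2\ge2p$, we have $uv\ge(\beta+p)^2$. Together with $|\beta-\zeta|\le\beta+p$, formula \eqref{eq:factor} gives
\begin{equation}
g(\beta)\le\frac{|z-w|}{\beta+p}<\frac{|z-w|}{p}=g(0),\qquad\beta>0 .
\label{eq:max}
\end{equation}

\emph{Tail.} Let $\beta>\beta_+$, that is, $x>(a+s)\sqrt p$. Then $|\beta-\zeta|\ge x>0$, so $g>0$. Take the logarithmic derivative of \eqref{eq:factor}, and note that $u-x=a(a+s)$ and $v-x=s(a+s)$:
\begin{equation}
\frac{g'}{g}=\operatorname{Re}\frac1{\beta-\zeta}-\frac1u-\frac1v
\le\frac1x-\frac1u-\frac1v
=\frac{(u-x)(v-x)-x^2}{xuv}
=\frac{p(a+s)^2-x^2}{xuv}<0 .
\label{eq:tail}
\end{equation}

\emph{Decay.} For every $k\in\K_*$, formula \eqref{eq:factor} gives $g(\beta)=|z-w|\,\beta^{-1}+O(\beta^{-2})$. Inserting this in \eqref{eq:modes} gives the expansion of $\Phi$, with $C>0$ because $\K_*\ne\emptyset$. Its square root is the expansion of $D$.
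\end{proof}

The first inequality in \eqref{eq:max} holds for all $k\in\K_*$. The leading term in (iii) is therefore also a global bound: $D(\lambda)\le\sqrt C/\lambda$ for every $\lambda>0$.

\subsection{The phase-aware threshold, and where the constant 16 comes from}

The main theorem is now proved. We turn to the sharper threshold of \cite{ssdm}, which depends on the phases. For an active mode let $t:=1-\cos\theta$ and $d:=(a-s)^2$, and define
\begin{equation}
P(\beta):=(u+v)(dx^2+tp\,uv)-dx\,uv .
\label{eq:P}
\end{equation}
As in \eqref{eq:tail}, $x(u+v)-uv=x^2-p(a+s)^2$. Hence
\begin{equation}
P(\beta)=dx\bigl(x^2-p(a+s)^2\bigr)+tp\,(u+v)uv,
\label{eq:P2}
\end{equation}
which is the cubic of \cite[(21)]{ssdm}. The next lemma and its derivation follow that paper.

\begin{lemma}[Derivative of one mode; {\cite[Lemma~3.7]{ssdm}}]
\label{lem:derivative}
For $\beta>0$, $(g^2)'=-2P/(uv)^3$.
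\end{lemma}

\begin{proof}
By the law of cosines and $av-su=(a-s)x$,
\[
g^2=\Bigl(\frac au-\frac sv\Bigr)^2+\frac{2tp}{uv}=\frac{dx^2}{(uv)^2}+\frac{2tp}{uv}.
\]
Differentiate, using $x'=1$ and $(uv)'=u+v$.
\end{proof}

Set
\[
\beta_k^\theta:=\sup\{\beta>0:P_k(\beta)\le0\},\qquad
\lambda^\theta:=\max_{k\in\K}\beta_k^\theta/\mu_k,
\]
with the conventions $\sup\emptyset:=0$, and $\beta_k^\theta:=0$ when $P_k\equiv0$. Mode $k$ satisfies the \emph{sign-change condition} if $\beta_k^\theta=\sup\{\beta>0:P_k(\beta)<0\}$.

\begin{theorem}[Phase-aware threshold; {\cite[Theorem~3.8]{ssdm}}]
\label{thm:phase}
Let Assumption~\ref{ass} hold and let $\K_*\ne\emptyset$.
\begin{enumerate}[label=(\roman*)]
\item \emph{Monotone tail.} Theorem~\ref{thm:main}(ii) holds with $\lambda^\theta$ in place of $\lambda^\ddagger$.
\item \emph{Comparison.} For $k\in\K\setminus\J$ we have $\beta_k^\theta=0$. For $k\in\J$ and fixed magnitudes, $\beta_k^\theta$ is nonincreasing in $t_k$, and $\beta_k^\theta\le\beta_{k,+}$ with equality exactly when $t_k=0$. Thus $\lambda^\theta\le\lambda^\ddagger$.
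\item \emph{Phase dominance.} If $k\in\J$ and $16\,p_kt_k\ge d_k$, then $P_k>0$ on $(0,\infty)$. So $\beta_k^\theta=0$ and $g_k$ is strictly decreasing. With any larger constant in place of $16$, the conclusion $\beta_k^\theta=0$ can fail, even for $|\gamma_k|<1$.
\item \emph{Optimality.} For positive weights $\omega$ put $\Phi_\omega(\lambda):=\sum_{j\in\K}\omega_jg_j(\lambda\mu_j)^2$. If $k\in\K$, $\beta_1>0$ and $P_k(\beta_1)<0$, then $\Phi_\omega'(\beta_1/\mu_k)>0$ once $\omega_k$ is large enough, the other weights being fixed. If a mode attaining $\lambda^\theta$ satisfies the sign-change condition, then for each $0\le\bar\lambda<\lambda^\theta$ some $\Phi_\omega$ fails to decrease on $(\bar\lambda,\infty)$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (iii)]
Put $r:=\sqrt{uv}$. Since $a\ne s$, we have $u+v>2r$. With $tp\ge d/16>0$, formula \eqref{eq:P} gives
\[
P>2rd\Bigl(x^2+\frac{r^2}{16}\Bigr)-dxr^2=2rd\Bigl(x-\frac r4\Bigr)^2\ge0 .
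\]

This computation is tight when $u=v$ and $x=r/4$, which suggests the extremal example. Fix $\kappa>16$, take $a=1$ and $t=d/(\kappa p)$, and let $s\uparrow1$. For $s$ close to $1$ we have $t\le2$, so $t$ comes from a phase $\theta$. At $\beta=5/3$, both $u$ and $v$ tend to $r_0:=8/3$, and $x$ tends to $r_0/4$. Therefore
\[
\frac{P(5/3)}{d}\longrightarrow2r_0^3\Bigl(\frac1\kappa-\frac1{16}\Bigr)<0 .
\]
So $\beta^\theta\ge5/3$ for $s$ close to $1$, although $\kappa pt=d$. The other three parts are proved in Appendix~\ref{app:support}.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

Under Assumption~\ref{ass}, each mode on which the models differ contributes a filter difference whose numerator vanishes at a point of modulus $a_ks_k$. Bounding the distance to this point from above gives the maximum at zero, and bounding it from below gives the threshold $\lambda^\ddagger$. No separate analysis of magnitude and phase is needed for the main theorem. The argument still relies on a common eigenbasis, and it leaves monotonicity below $\lambda^\theta$ to data-dependent tests such as the certificate of \cite{ssdm}.

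\begin{thebibliography}{9}

\bibitem{chung}
J.~M. Chung, M.~E. Kilmer and D.~P. O'Leary.
A framework for regularization via operator approximation.
\emph{SIAM J. Sci. Comput.}, 37:B332--B359, 2015.

\bibitem{ssdm}
M.~Espa\~nol, M.~Juvonen, S.~Siltanen, I.~Trombini and C.~Wu.
A structured-surrogate double-model approach to regularization parameter selection.
arXiv:2611.09158, 2026.

\bibitem{gww}
M.~E. Gulliksson, P.-\AA. Wedin and Y.~Wei.
Perturbation identities for regularized Tikhonov inverses and weighted pseudoinverses.
\emph{BIT}, 40:513--523, 2000.

\bibitem{juvonen}
M.~Juvonen, B.~Jensen, I.~Pohjola, Y.~Dong and S.~Siltanen.
Dual-grid parameter choice method with application to image deblurring.
arXiv:2504.10259, 2025.

\bibitem{niinimaki}
K.~Niinim\"aki, M.~Lassas, K.~H\"am\"al\"ainen, A.~Kallonen, V.~Kolehmainen, E.~Niemi and S.~Siltanen.
Multi-resolution parameter choice method for total variation regularized tomography.
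arXiv:1407.2386, 2014.

\bibitem{wedin}
P.-\AA. Wedin.
Perturbation theory for pseudo-inverses.
\emph{BIT}, 13:217--232, 1973.

\bibitem{wu}
C.~Wu and S.~Siltanen.
Automatic regularization parameter choice for tomography using a double model approach.
arXiv:2602.08528, 2026.

\end{thebibliography}

\appendix
\section{Remaining parts of Theorem~\ref{thm:phase}}
\label{app:support}

These arguments are essentially those of \cite{ssdm}. They are included so that the note is self-contained.

\paragraph{Part (ii): comparison.}
If $k\in\K\setminus\K_*$, then $g\equiv0$, so $P\equiv0$ by Lemma~\ref{lem:derivative}. If $k\in\K_*\setminus\J$, then $g=|z-w|/(a^2+\beta)$, so $P>0$ on $(0,\infty)$. In both cases $\beta^\theta=0$.

Now let $k\in\J$. The first term of \eqref{eq:P2} vanishes at $\beta_+$ and is positive beyond it. The second is $t$ times a positive function. Hence the set $\{\beta>0:P(\beta)\le0\}$ shrinks as $t$ grows, and its supremum is $\beta_+$ when $t=0$. When $t>0$, we have $P>0$ on $[\beta_+,\infty)$, so $\beta^\theta<\beta_+$ by continuity.

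\paragraph{Part (i): the tail.}
For $k\in\K_*$, the proof of (ii) shows that $P_k\not\equiv0$ and that $\beta_k^\theta$ is finite. By definition, $P_k>0$ on $(\beta_k^\theta,\infty)$. Lemma~\ref{lem:derivative} and \eqref{eq:modes} then give $\Phi'<0$ on $(\lambda^\theta,\infty)$. Being nonnegative and strictly decreasing on this half-line, $\Phi$ is positive there. So $D=\sqrt\Phi$ is smooth there, with $D'=\Phi'/(2D)<0$.

\paragraph{Part (iv): optimality.}
By Lemma~\ref{lem:derivative}, $\Phi_\omega'(\beta_1/\mu_k)$ is an affine function of $\omega_k$ with positive slope when $P_k(\beta_1)<0$. It is therefore positive for large $\omega_k$. If mode $k$ attains $\lambda^\theta$ and satisfies the sign-change condition, then each $0\le\bar\lambda<\lambda^\theta$ admits some $\beta_1>\mu_k\bar\lambda$ with $P_k(\beta_1)<0$. The first assertion then gives a $\Phi_\omega$ with positive derivative at $\beta_1/\mu_k>\bar\lambda$. \qed

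\end{document}
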